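# Dissent after Polarization for Reinforced Stochastic Processes on Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interacting reinforced processes $Z_{n+1}=(1-r_n)Z_n+r_nX_{n+1}$ on a hierarchical network, where one irreducible leading subgroup drives all other agents. The inclinations converge to a common limit $Z_\infty$, and the known central limit theorems degenerate on the polarization event $Z_\infty\in\{0,1\}$. For deterministic initial inclinations in $(0,1)$, we determine whether, and when, the agents of a polarizing network stop taking the losing action. If $r_n\sim cn^{-\gamma}$ with $1/2<\gamma<1$, they stop almost surely. All our other results concern $r_n=c/n+O(n^{-2})$ with $c>1$. There the agents stop almost surely if and only if the followers' interaction matrix has spectral radius at most $1-1/c$. We find the exact almost sure convergence rate of every follower; above the threshold its exponents are random. At the threshold, the time of the last dissent and the number of dissents have tails asymptotic to $K_1(\log n)^{-2^{1-\rho}}$ and $K_2k^{-2^{-\rho}}$, where $\rho$ is the order of the followers' largest Jordan block at $1-1/c$. In a top–down cascade with initial inclinations bounded away from the limit, the last dissent at depth $j$ occurs at a time that is exponential in $j$ below the threshold and triple exponential at it. Above the threshold, all sufficiently deep agents dissent forever.

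*MSC:* Primary 60F15, 60K35; secondary 60J80, 91D30.

*Keywords:* Hierarchical network, reinforcement, polarization, fixation, decomposable branching process.

## 1. Introduction

A population can agree in two senses. The frequency of dissent may tend to zero, or dissent may actually end. The distinction matters when influence flows in one direction, as in an organization or a chain of information sources. A downstream group may keep a minority behavior alive by imitating itself long after its leaders have abandoned that behavior.

Aletti, Crimaldi and Ghiglietti [1] introduced a model in which this can be studied. Each of $N$ agents has an inclination $Z_{n,j}\in[0,1]$. Given the past $\mathcal F_n$, the actions $X_{n+1,j}\in\{0,1\}$ are independent, and

$$
\mathbb P(X_{n+1,j}=1\mid\mathcal F_n)=\sum_i w_{ij}Z_{n,i},\qquad Z_{n+1}=(1-r_n)Z_n+r_nX_{n+1}. \tag{1.1}
$$

Here $W=[w_{ij}]$ is nonnegative with unit column sums. For irreducible diagonalizable $W$, the paper [1] proved synchronization to a limit $Z_\infty$, together with central limit theorems. For $r_n$ of order $cn^{-\gamma}$, $1/2<\gamma\le1$, the paper [2] showed that *polarization*, the event $Z_\infty\in\{0,1\}$, has positive probability when $\gamma<1$ or $c>1$. It cannot occur from an interior initial state when $\gamma=1$ and $c\le1$.

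Yang, Jiang, Hu and Bai [14] then treated hierarchical networks, where $W$ is block upper triangular and need not be diagonalizable. They showed that the leading subgroup alone determines $Z_\infty$. For $\gamma=1$, the fluctuations change when the largest real part $\tau$ of the non-dominant eigenvalues reaches $1-1/(2c)$, and Jordan blocks then produce powers of $\log n$.

All these limiting covariances contain the factor $Z_\infty(1-Z_\infty)$, which vanishes under polarization. This event is not rare: in the simulations of [14], between 38 and 50 percent of the final states are reported at the boundary. We therefore ask: **when a hierarchy polarizes, is there a last dissent, and how does its time depend on the depth of the hierarchy?** Under the assumptions of Section 2, our contributions are as follows.

a) *Fixation and convergence rates.* The leaders always stop dissenting, and so do the followers when $\gamma<1$. For $\gamma=1$ there is a second spectral threshold, at $1-1/c$. We characterize the sets of subgroups that can dissent forever and find the almost sure rate of every follower.

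b) *Critical tails.* At this threshold we obtain exact tail asymptotics for the time of the last dissent and for the number of dissents. Each additional unit in the order of the largest Jordan block halves both exponents.

c) *Deep cascades.* For the top–down cascade of [14, Example 1] with $\gamma=1$, the fixation time is exponential in the depth, triple exponential in the depth, or eventually infinite.

The closest earlier results concern a single process. Lamberton and Pagès [8] showed that the two-armed bandit algorithm approaches its trap with only finitely many contrary moves, and that it can approach its target at either of two rates. Sidorova [12] compared domination and monopoly in time-dependent urns. The unidirectional elephant random walk of Roy, Takei and Tanemura [10, 11] is the case of one follower, a leader frozen at $0$, and a particular step size. They found the threshold for that walk and its growth rate above the threshold. Part a) extends these facts, for $c>1$, to networks with random leaders. To our knowledge, b) is new even for that walk.

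The exponents in b) are known for decomposable critical branching processes. See Foster and Ney [7] for survival, and [3, 13, 15] for total progeny. The limits in c) are analogous to the last-birth theorem of Biggins [4] and to the growth of branching processes with infinite mean [6]. The process (1.1) is not a branching process: it saturates, it is inhomogeneous in time, and we condition on its limit. We prove the comparisons that we need directly.

Section 2 gives the assumptions and Section 3 the results, which are proved in Section 4. Section 5 draws a consequence for the network test of [14]. The Appendix contains two deterministic lemmas.

## 2. Notation and Assumptions

We write $|x|$ for the $\ell^1$ norm, and $C,\delta$ for positive constants that may change from line to line. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Put

$$
p_n=W^\top Z_n,\qquad \Delta M_{n+1}=X_{n+1}-p_n,\qquad N_n=\frac1n\sum_{k=1}^nX_k .
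$$

**Assumption 2.1.** We have $0<r_n<1$ for all $n$, and one of the following holds:

- $r_n\sim cn^{-\gamma}$ with $c>0$ and $1/2<\gamma<1$;
- $r_n=c/n+O(n^{-2})$ with $c>1$. We call this the case $\gamma=1$.

**Assumption 2.2.** The matrix $W$ is block upper triangular with respect to subgroups $\mathcal G_1,\dots,\mathcal G_S$, where $S\ge2$. Each diagonal block $W_{gg}$ is irreducible or is a $1\times1$ zero block. Their spectral radii $\sigma_g$ satisfy $\sigma:=\max_{g\ge2}\sigma_g<1$.

The hierarchical matrices of [14] have this form once their downstream groups are split into strongly connected components. Agents in $\mathcal G_1$ are *leaders* and the others are *followers*. Let $B$ be the restriction of $W$ to the followers, so that $B$ has spectral radius $\sigma$. We write $h\prec g$ if $h\ne g$ and a path of positive weights leads from $\mathcal G_h$ to $\mathcal G_g$. The restriction of a vector $x$ to $\mathcal G_g$ is $x^{(g)}$.

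**Assumption 2.3.** The vector $Z_0\in[0,1]^N$ is deterministic, $p_{0,j}<1$ for every agent, and $Z_{0,j}>0$ for every follower.

This holds for every $Z_0\in(0,1)^N$, and it also allows leaders frozen at $0$.

Let $q_1$ be the positive probability vector with $W_{11}q_1=q_1$. Then $\widetilde Z_n=q_1\cdot Z_n^{(1)}$ is a bounded martingale, and its limit is $Z_\infty$. By Lemma 4.1 below, $\mathbb P(Z_\infty=0)>0$. We work under

$$
\mathbb P_0=\mathbb P(\,\cdot\mid Z_\infty=0).
$$

The event $Z_\infty=1$ is treated by exchanging the two actions. A *dissent* is an action equal to $1$. With $\sup\emptyset=0$, define

$$
T_j=\sup\{n:X_{n,j}=1\},\quad D_j=\sum_{n\ge1}X_{n,j},\quad T=\max_jT_j,\quad D=\sum_jD_j .
$$

Finally, let $\pi_n(\lambda)=\prod_{k<n}\big(1-(1-\lambda)r_k\big)$ for $\lambda\in[0,1]$. When $\gamma=1$, there are constants $C_\lambda>0$ such that

$$
\pi_n(\lambda)=C_\lambda n^{-c(1-\lambda)}\big(1+O(n^{-1})\big),\qquad \sum_{k\ge n}\frac{\pi_k(0)}{\pi_n(0)}=\frac n{c-1}+O(1). \tag{2.1}
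$$

When $\gamma<1$, we have $\pi_k(0)/\pi_n(0)\le\exp(-\delta(k^{1-\gamma}-n^{1-\gamma}))$ for $k\ge n$. So in both cases

$$
\sum_{k\ge n}\pi_k(0)/\pi_n(0)\le C/r_n. \tag{2.2}
$$

## 3. Main Results

Assumptions 2.1–2.3 are in force throughout.

### 3.1. Fixation and Almost Sure Rates

**Theorem 3.1 (Fixation).** Under $\mathbb P_0$, the leaders dissent finitely often almost surely. Moreover:

(a) if $\gamma<1$, or if $\gamma=1$ and $\sigma\le1-1/c$, then $\mathbb P_0(T<\infty)=1$;

(b) if $\gamma=1$ and $\sigma>1-1/c$, then $0<\mathbb P_0(T<\infty)<1$.

Let $\mathcal P$ be the random set of $g\ge2$ such that $\mathcal G_g$ produces infinitely many dissents. For $g\in\mathcal P$, put

$$
\lambda_g=\max\{\sigma_h:h\in\mathcal P,\ h\preceq g\}.
$$

Let $k_g$ be the largest $k$ for which there is a chain $h_1\prec\dots\prec h_k\preceq g$ in $\mathcal P$ with every $\sigma_{h_i}=\lambda_g$.

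**Theorem 3.2 (Convergence Rates).** Let $\gamma=1$.

(a) A set $\mathcal I\subseteq\{2,\dots,S\}$ satisfies $\mathbb P_0(\mathcal P=\mathcal I)>0$ if and only if both of the following hold:

- $h\in\mathcal I$ and $h\prec g$ imply $g\in\mathcal I$;
- every $\prec$-minimal element $g$ of $\mathcal I$ has $\sigma_g>1-1/c$.

(b) $\mathbb P_0$-almost surely, for each follower $j\in\mathcal G_g$ there is $\xi_j\in(0,\infty)$ with the following property. If $g\notin\mathcal P$, then $Z_{n,j}\sim\xi_jn^{-c}$. If $g\in\mathcal P$, then

$$
Z_{n,j}\sim\xi_j\,n^{-c(1-\lambda_g)}(\log n)^{k_g-1},\qquad \frac{N_{n,j}}{Z_{n,j}}\to\frac{\lambda_g}{1-c(1-\lambda_g)} .
$$

**Remark 3.1.** Both the power of $n$ and the power of $\log n$ can be random. They are read from the part of the network in which dissent survives, so the Jordan form of $W$ does not determine them.

### 3.2. The Critical Case

**Theorem 3.3 (Critical Tails).** Let $\gamma=1$ and $\sigma=1-1/c$. Let $\rho$ be the order of the largest Jordan block of $B$ for the eigenvalue $\sigma$. There are $K_1,K_2\in(0,\infty)$ such that, as $n,k\to\infty$,

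$$
\mathbb P_0(T>n)\sim K_1(\log n)^{-2^{1-\rho}},\qquad \mathbb P_0(D>k)\sim K_2\,k^{-2^{-\rho}} .
$$

The constants are identified in (4.6). If the non-dominant eigenvalues of $W_{11}$ have real parts below $\sigma$, then $(\sigma,\rho)$ is the pair $(\tau,\rho)$ of [14].

### 3.3. Deep Cascades

In the top–down cascade, agent $0$ is the only leader and, for some $\alpha\in(0,1)$,

$$
p_{n,0}=Z_{n,0},\qquad p_{n,j}=(1-\alpha)Z_{n,j}+\alpha Z_{n,j-1}\quad(j\ge1).
$$

No agent is affected by deeper ones, so all depths can be constructed together. Here $\sigma=1-\alpha$, and the threshold is $c\alpha=1$.

**Theorem 3.4 (Fixation Time at Large Depth).** Let $\gamma=1$ and $z:=\inf_{j\ge1}Z_{0,j}>0$. The following hold $\mathbb P_0$-almost surely as $j\to\infty$.

(a) If $c\alpha>1$, then $j^{-1}\log T_j\to s_*$, where $s_*$ is the unique zero in $(1/(c\alpha),\infty)$ of

$$
\psi(s)=1+\log(c\alpha s)-(c\alpha-1)s .
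$$

(b) If $c\alpha=1$, there is an unbounded random variable $\xi$ with values in $(0,\infty)$ such that

$$
2^{-j}\log D_j\to\xi,\qquad 2^{-j}\log\log T_j\to\xi/2 .
$$

(c) If $c\alpha<1$, then $T_j=\infty$ for all large $j$.

**Remark 3.2.** The inclinations become small much earlier. In all three regimes, (4.7) shows that $Z_{n,j}\to0$ in probability if $j\to\infty$ and $n\ge e^{sj}$ for a fixed $s>1/(c\alpha)$. At criticality, the last dissent nevertheless comes at time $\exp\exp\big((\xi/2+o(1))2^j\big)$.

**Remark 3.3.** Take a critical cascade with $\rho$ followers, $Z_{0,0}=0$ and $r_n=c/(n+n_0)$. Then (4.6) and the proof of Lemma A.2 give

$$
K_1=\frac{2(n_0-1)Z_{0,1}}{c(c-1)} .
$$

The critical walk of [10] with memory exponent $\beta$ has $\rho=1$, $c=\beta+1$, $n_0=c+1$ and $Z_{0,1}=1$. The probability that it moves after time $n$ is therefore asymptotic to $2/(\beta\log n)$.

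## 4. Proofs of Main Results

### 4.1. Proof Framework

Take independent uniform variables $U_{n,j}$ on $(0,1)$ and set $X_{n+1,j}=\mathbf 1\{U_{n+1,j}\le p_{n,j}\}$. This construction is monotone: lowering inclinations at one time can only lower later actions and inclinations. Also, the trajectories of $\mathcal G_1,\dots,\mathcal G_g$ depend only on their own uniform variables. Hence under $\mathbb P_0$ the followers' uniform variables remain independent, uniform, and independent of the leaders.

A *driven block* is a set of agents following (1.1) with

$$
p_n=A^\top Z_n+\iota_n,
$$

where $A$ is a nonnegative matrix and the input $\iota_n\ge0$ is deterministic. We use three instances.

- Under $\mathbb P$, the leaders form a driven block with $A=W_{11}$ and zero input.
- Under $\mathbb P_0$, given the whole trajectories of the earlier subgroups, $\mathcal G_g$ ($g\ge2$) is a driven block with $A=W_{gg}$ and $\iota_n=\sum_{h<g}W_{hg}^\top Z_n^{(h)}$.
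- Under $\mathbb P_0$, given the leaders' whole trajectory, the followers form a driven block with $A=B$ and $|\iota_n|\le C\widetilde Z_n$.

Within a driven block, $Z_n$, $X_n$, $\mathcal F_n$, $\mathbb P$ and $\mathbb E$ refer to that block and its conditional law. If $Aq=\lambda q$ with $\lambda\in[0,1]$, then

$$
\frac{q\cdot Z_{n+1}}{\pi_{n+1}(\lambda)}=\frac{q\cdot Z_n}{\pi_n(\lambda)}+\frac{r_n}{\pi_{n+1}(\lambda)}\,q\cdot(\iota_n+\Delta M_{n+1}). \tag{4.1}
$$

The first lemma says that dissent cannot persist while inclinations are of the order of one step.

**Lemma 4.1.** Let $T'$ be the time of the last dissent in one of these blocks, and suppose $\sum_n|\iota_n|<\infty$. Then $\mathbb P(T'=0)>0$ and

$$
\mathbb P(T'>n\mid\mathcal F_n)\le C|Z_n|/r_n+\sum_{k\ge n}|\iota_k| .
$$

Moreover, $|Z_n|/r_n\to\infty$ almost surely on $\{T'=\infty\}$.

The second lemma controls the conditioned leaders. Let $T^{(1)}$ be the time of their last dissent and $D^{(1)}$ their number of dissents.

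**Lemma 4.2.** We have $\mathbb P_0(T^{(1)}<\infty)=1$. If $\gamma=1$, then for some $\delta>0$,

$$
\mathbb P_0(T^{(1)}>n)\le Cn^{-\delta},\qquad \mathbb E_0\big[(n\widetilde Z_n)^2\big]\le Cn^{-\delta},\qquad \mathbb E_0D^{(1)}<\infty .
$$

The third lemma shows that, in logarithmic time, Laplace transforms nearly follow a branching equation. Let $\phi(u)=1-e^{-u}$ act on each coordinate. For $\theta\in[0,1]$, consider

$$
\dot u=cA\,\phi(u+\theta\mathbf 1)-(c-1)u. \tag{4.2}
$$

**Lemma 4.3.** Let $\gamma=1$. For a driven block, put $Y_n=nZ_n/c$ and $\varepsilon_n=n^{-2}(1+|Y_n|)^2+|\iota_n|$.

(a) Let $u\ge0$ solve (4.2), let $1\le n<L$ be integers, and put $u_n=u(\log(L/n))$. Then

$$
\Big|\mathbb E\big[e^{-u_{n+1}\cdot Y_{n+1}-\theta|X_{n+1}|}\mid\mathcal F_n\big]-e^{-u_n\cdot Y_n}\Big|\le C(|u_n|+\theta)\,\varepsilon_n .
$$

(b) With $u^0=\frac c{c-1}A\mathbf 1$,

$$
\Big|\mathbb P(T'\le L\mid\mathcal F_L)-e^{-u^0\cdot Y_L}\Big|\le C\Big(\frac{(1+|Y_L|)^2}L+\sum_{k\ge L}|\iota_k|\Big).
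$$

The constant $C$ depends only on $A$ and $(r_n)$.

The factor $|u_n|+\theta$ in (a) keeps the accumulated error small relative to the tail probabilities in Theorem 3.3.

### 4.2. Detailed Proofs

**Proof of Lemma 4.1.** If there is no dissent after time $n$, the success probabilities at times $k\ge n$ are

$$
p_k^0=\frac{\pi_k(0)}{\pi_n(0)}A^\top Z_n+\iota_k .
$$

Therefore

$$
\mathbb P(T'\le n\mid\mathcal F_n)=\prod_{k\ge n}\prod_j(1-p^0_{k,j}). \tag{4.3}
$$

By (2.2), $\sum_{k\ge n}|p_k^0|\le C|Z_n|/r_n+\sum_{k\ge n}|\iota_k|$, which gives the stated inequality. Along every trajectory of the network, $1-p_{k,j}\ge\pi_k(0)(1-p_{0,j})>0$. So the product is positive for $n=0$.

Fix $K$. If $n$ is large and $|Z_n|\le Kr_n$, then every $p^0_{k,j}\le1/2$, and (4.3) is at least $e^{-2(CK+1)}$. By Lévy's zero–one law, $\mathbb P(T'<\infty\mid\mathcal F_n)\to0$ on $\{T'=\infty\}$. On that event, $|Z_n|\le Kr_n$ can thus hold only finitely often. ∎

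**Proof of Lemma 4.2.** We work under $\mathbb P$. Put $x_n=\widetilde Z_n\asymp|Z_n^{(1)}|$ and $R_n=\sum_{k\ge n}r_k^2$. Since $q_1\cdot p_k^{(1)}=x_k$,

$$
\operatorname{Var}(x_{k+1}\mid\mathcal F_k)=r_k^2\sum_jq_{1,j}^2\,p_{k,j}(1-p_{k,j})\le r_k^2x_k .
$$

Hence $\mathbb E[Z_\infty^2\mid\mathcal F_n]\le x_n^2+x_nR_n$, and Cauchy–Schwarz gives $\mathbb P(Z_\infty>0\mid\mathcal F_n)\ge x_n/(x_n+R_n)$. By Lévy's law, $x_n/R_n\to0$ on $\{Z_\infty=0\}$. This use of conditional variances follows [8].

By Lemma 4.1, the event $\{Z_\infty=0,\,T^{(1)}=\infty\}$ is contained, up to a null set, in the union of the events

$$
E_m=\{r_k\le x_k\le R_k\text{ for all }k\ge m\}.
$$

Suppose $k$ is large and $r_k\le x_k\le R_k$. Then the conditional variance above is at least $\delta r_k^2x_k$, and $x_{k+1}\le2x_k$. Taylor's formula yields

$$
\mathbb E[\sqrt{x_{k+1}}\mid\mathcal F_k]\le\sqrt{x_k}-\delta r_k^2x_k^{-1/2}\le\sqrt{x_k}-\delta r_k^2R_k^{-1/2}.
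$$

Since $\sqrt{x_k}$ is a nonnegative supermartingale, summing over $k\ge n$ gives $\sqrt{x_n}\ge\delta\sqrt{R_n}\,\mathbb P(E_m\mid\mathcal F_n)$ for large $n\ge m$. Lévy's law now shows that $\mathbb P(E_m,\,Z_\infty=0)=0$. As $T^{(1)}<\infty$ forces $Z_\infty=0$, the events $\{Z_\infty=0\}$ and $\{T^{(1)}<\infty\}$ agree almost surely.

Now let $\gamma=1$ and $y_n=nx_n$. The increment $y_{n+1}-y_n$ is bounded, has conditional mean $x_n$, and has conditional second moment at most $Cx_n$. For a small fixed $a>0$, therefore,

$$
\mathbb E[e^{-ay_{n+1}}\mid\mathcal F_n]\le e^{-ay_n}\Big(1-\frac{ay_n}{2n}\Big). \tag{4.4}
$$

Since $y_n\to0$ on $\{T^{(1)}<\infty\}$, this supermartingale satisfies $e^{-ay_n}\ge\mathbb P(T^{(1)}<\infty\mid\mathcal F_n)$.

Set $G_n=e^{-ay_n}-\mathbb P(T^{(1)}\le n\mid\mathcal F_n)$. By the last bound and Lemma 4.1,

$$
\mathbb P(n<T^{(1)}<\infty\mid\mathcal F_n)\le G_n\le\min(e^{-ay_n},Cy_n)\le C'y_ne^{-ay_n}.
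$$

With (4.4), this gives $\mathbb EG_{n+1}\le(1-\delta/n)\mathbb EG_n$, which proves the first estimate.

Next, $\mathbb E[y_n^4;Z_\infty=0]\le\mathbb E[y_n^4e^{-ay_n}]\le C$. Let $m=\lceil\sqrt n\rceil$. On $\{T^{(1)}\le m\}$ we have $y_n\le Cy_m(m/n)^{c-1}$. Hence

$$
\mathbb E_0y_n^2\le Cn^{1-c}+C\,\mathbb P_0(T^{(1)}>m)^{1/2},
$$

which proves the second estimate.

Finally, fix a leader $j$ and all uniform variables except $U_{n+1,j}$. Then $X_{n+1,j}$ is nonincreasing in $U_{n+1,j}$, while $\mathbf 1\{Z_\infty=0\}$ is nondecreasing in it. They are negatively correlated, so $\mathbb E_0X_{n+1,j}\le\mathbb E_0p_{n,j}\le C\,\mathbb E_0x_n$. This is summable by the second estimate. ∎

**Proof of Lemma 4.3.** We use the bound $\big|\prod_i(1-x_i)-e^{-\sum_ix_i}\big|\le\sum_ix_i^2$, valid for $x_i\in[0,1]$.

(a) Put $h=|u_n|+\theta$ and $\dot u_n=\dot u(\log(L/n))$. From (4.2), $|\dot u|+|\ddot u|\le C(|u|+\theta)$. Gronwall's inequality and Taylor's formula give $u_{n+1}=u_n-\dot u_n/n+O(h/n^2)$. Thus

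$$
f:=\phi\Big(\frac{(n+1)r_n}c\,u_{n+1}+\theta\mathbf 1\Big)=\phi(u_n+\theta\mathbf 1)+O(h/n),\qquad 0\le f_j\le\min(1,Ch).
$$

The conditional expectation equals

$$
\exp\Big(-\frac{(n+1)(1-r_n)}n\,u_{n+1}\cdot Y_n\Big)\prod_j(1-p_{n,j}f_j).
$$

Replacing the product by $e^{-p_n\cdot f}$ costs at most $Ch|p_n|^2\le Ch\varepsilon_n$. Since $p_n=\frac cnA^\top Y_n+\iota_n$, the resulting exponent is minus

$$
\Big(u_n-\frac1n\big[\dot u_n+(c-1)u_n-cA\phi(u_n+\theta\mathbf 1)\big]\Big)\cdot Y_n+O(h\varepsilon_n).
$$

The square bracket vanishes by (4.2), and $e^{-x}$ is 1-Lipschitz on $[0,\infty)$.

(b) Apply (4.3) with $n=L$. By (2.1), both $\sum_{k\ge L}|p_k^0|^2$ and $\big|\sum_{k\ge L}|p_k^0|-u^0\cdot Y_L\big|$ are bounded by the stated error. ∎

**Proof of Theorem 3.2.** If $g\notin\mathcal P$, then $Z_{n,j}/\pi_n(0)$ is eventually a positive constant, which gives the rate $n^{-c}$. For the remaining assertions we use induction on $g$, conditioning on the trajectories of the earlier subgroups.

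Let $A=W_{gg}$. Choose positive vectors $q,\ell$ with $Aq=\sigma_gq$, $A^\top\ell=\sigma_g\ell$ and $\ell\cdot q=1$. Put $a=c(1-\sigma_g)$, $\pi_n=\pi_n(\sigma_g)$ and $x_n=q\cdot Z_n$. By Lemma 4.2 and the induction hypothesis, there are two cases.

- *Case I: no $h\prec g$ lies in $\mathcal P$.* Then $\iota_n=O(n^{-c})$, and we set $b=c$.
- *Case II: some $h\prec g$ lies in $\mathcal P$.* Let $(\lambda,k)$ be the lexicographic maximum of $(\lambda_h,k_h)$ over these $h$, and set $b=c(1-\lambda)<1$. The pair $(\lambda_h,k_h)$ is nondecreasing along $\prec$, so the maximum is attained at some $h$ with $W_{hg}\ne0$. Hence $n^b(\log n)^{1-k}\iota_n$ tends to a nonzero nonnegative vector.

*Step 1: Case I with $a\ge1$.* By (4.1), $\mathbb Ex_n\le Cn^{-a}(1+\sum_{1\le i<n}i^{a-1-c})=O(1/n)$. Fatou's lemma gives $\liminf nx_n<\infty$. By Lemma 4.1, $g\notin\mathcal P$ almost surely.

*Step 2: removing the noise.* In all other cases, $a':=\min(a,b)<1$. By (4.1), $\mathbb E|p_n|=O(n^{-a'+\epsilon})$ for every $\epsilon>0$. Fix $\nu\in(a',(1+a')/2)$. The martingale $\sum_ii^\nu r_i\Delta M_{i+1}$ is bounded in $L^2$, so Abel summation gives

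$$
\eta_n:=\sum_{i\ge n}r_i\Delta M_{i+1}=o(n^{-\nu})\quad\text{almost surely}.
$$

The sequence $z_n=Z_n+\eta_n$ satisfies

$$
z_{n+1}=z_n-r_n(I-A^\top)z_n+r_n\big(\iota_n+o(n^{-\nu})\big).
$$

Lemma A.1 now gives the following.

- If $b<a$, then $n^b(\log n)^{1-k}Z_n$ has a strictly positive limit, because $(\lambda I-A^\top)^{-1}$ has positive entries.
- If $b=a$, then $n^a(\log n)^{-k}Z_n$ tends to a positive multiple of $\ell$.
- If $b>a$, then $n^aZ_n\to\zeta\ell$ for some random $\zeta\ge0$.

Suppose the limit is positive. The formulas of Lemma A.1 then show that $p_{n,j}\sim(1-a'/c)Z_{n,j}$, which is not summable. By the conditional Borel–Cantelli lemma,

$$
nN_{n,j}\sim\sum_{i<n}p_{i,j}\sim\frac{1-a'/c}{1-a'}\,nZ_{n,j}.
$$

So $g\in\mathcal P$. In the three cases above, $(\lambda_g,k_g)$ equals $(\lambda,k)$, $(\lambda,k+1)$ and $(\sigma_g,1)$, respectively. This is the assertion of (b).

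*Step 3: positivity of $\zeta$.* Let $a<\min(b,1)$. By (4.1),

$$
\mu_n=\frac{x_n}{\pi_n}+\sum_{i\ge n}\frac{r_i}{\pi_{i+1}}\,q\cdot\iota_i
$$

is a positive martingale, and its limit is a positive multiple of $\zeta$. We have $r_i/\pi_{i+1}\asymp i^{a-1}$, and $\mathbb E[x_i\mid\mathcal F_n]\le\pi_i\mu_n$ for $i\ge n$. Therefore

$$
\sum_{i\ge n}\mathbb E[(\mu_{i+1}-\mu_i)^2\mid\mathcal F_n]\le C\sum_{i\ge n}i^{2a-2}(\pi_i\mu_n+q\cdot\iota_i)\le Cn^{a-1}\mu_n .
$$

So $(\mu_n)$ is bounded in $L^2$, and $\mathbb P(\zeta>0)>0$. By Chebyshev's inequality,

$$
\mathbb P(\zeta=0\mid\mathcal F_n)\le\frac C{n^{1-a}\mu_n}.
$$

In Case II, the input alone gives $n^{1-a}\mu_n\ge\delta n^{1-b}\to\infty$, so $\zeta>0$ almost surely. In Case I, Lemma 4.1 gives $n^{1-a}\mu_n\ge\delta nx_n\to\infty$ on $\{g\in\mathcal P\}$. By Lévy's law, $\zeta>0$ on that event. This completes the induction for (b).

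We have also found the conditional probability of $\{g\in\mathcal P\}$ given the earlier subgroups. It is $1$ in Case II, and $0$ in Case I with $a\ge1$. In Case I with $a<1$, it is positive by Step 3 and less than $1$ by Lemma 4.1. Since $a<1$ means $\sigma_g>1-1/c$, part (a) follows. ∎

**Proof of Theorem 3.1.** The assertion on the leaders is Lemma 4.2, and the case $\gamma=1$ follows from Theorem 3.2(a).

Let $\gamma<1$. Fix $\lambda\in(\sigma,1)$ and put $q=(\lambda I-B)^{-1}\mathbf 1$, so that $q>0$ and $Bq\le\lambda q$. Given the leaders' trajectory, the followers' input is $O(\pi_n(0))$. Hence

$$
\mathbb E[q\cdot Z_{n+1}]\le\big(1-(1-\lambda)r_n\big)\mathbb E[q\cdot Z_n]+C\pi_n(0).
$$

It follows that $\mathbb E|Z_n|=O(n\pi_n(\lambda))$, which is summable. The conditional expected number of dissents is therefore finite. ∎

**Proof of Theorem 3.3.** Here $Z_n$, $X_n$, $Y_n$ and $T'$ refer to the block of all followers. Put $\beta=2^{1-\rho}$.

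*Step 1: moments.* Take $\lambda$ and $q$ as in the preceding proof, with $c(\lambda-\sigma)<1/6$, and let $y_n=q\cdot Y_n$. For large $n$, the conditional mean of $y_{n+1}$ is at most $(1+\frac1{6n})y_n+C|\iota_n|$. Its conditional variance is at most $C(y_n/n+|\iota_n|)$. Hence

$$
\mathbb E_0y_{n+1}^2\le\Big(1+\frac1{2n}\Big)\mathbb E_0y_n^2+\frac Cn\big(1+n^2\,\mathbb E_0|\iota_n|^2\big).
$$

With Lemma 4.2, this gives, for some $\delta\in(0,1/2)$,

$$
\mathbb E_0|Y_n|^2=O(n^{1/2}),\qquad \mathbb E_0\varepsilon_n=O(n^{-1-\delta}). \tag{4.5}
$$

Let $v\ge0$ be a nonzero vector with $Bv=\sigma v$. In (4.1), the factor $r_n/\pi_{n+1}(\sigma)$ is bounded, $\sum_n\mathbb E_0|\iota_n|<\infty$, and $v\cdot Z_0>0$. Consequently

$$
H(v):=\lim_{n\to\infty}\mathbb E_0[v\cdot Y_n]\quad\text{exists in }(0,\infty).
$$

*Step 2: the last dissent.* Let $u$ solve (4.2) with $A=B$, $\theta=0$ and $u(0)=u^0$. By Lemma A.2(a), $t^\beta u(t)\to v$ for an eigenvector $v$ of this kind.

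Fix $m$. Sum Lemma 4.3(a) over $m\le n<L$, and use Lemma 4.3(b) and (4.5). Splitting the sum at $n=\sqrt L$, we obtain

$$
\begin{aligned}
\Big|\mathbb P_0(T'\le L)-\mathbb E_0e^{-u(\log(L/m))\cdot Y_m}\Big|
&\le C\sum_{n=m}^{L-1}\frac{|u(\log(L/n))|}{n^{1+\delta}}+CL^{-\delta}\\
&\le Cm^{-\delta}(\log L)^{-\beta}+CL^{-\delta/2}.
\end{aligned}
$$

Since $Y_m$ is bounded,

$$
(\log L)^\beta\Big(1-\mathbb E_0e^{-u(\log(L/m))\cdot Y_m}\Big)\to\mathbb E_0[v\cdot Y_m]\qquad(L\to\infty).
$$

Letting $L\to\infty$ and then $m\to\infty$ gives $(\log L)^\beta\,\mathbb P_0(T'>L)\to H(v)$. By Lemma 4.2, the same holds for $T$.

*Step 3: the number of dissents.* Let $u_\theta$ be the constant solution in Lemma A.2(b), so that $\theta^{-\beta/2}u_\theta\to v'$. For $n\ge m$, set

$$
G_n=\exp\Big(-u_\theta\cdot Y_n-\theta\sum_{m<k\le n}|X_k|\Big).
$$

By Lemma 4.3(a) and (4.5), $|\mathbb E_0G_n-\mathbb E_0G_m|\le C\theta^{\beta/2}m^{-\delta}$. By Theorem 3.2, $Y_n\to0$, so $G_n\to\exp(-\theta\sum_{k>m}|X_k|)$.

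The difference $D-\sum_{k>m}|X_k|$ has finite mean by Lemma 4.2. It therefore changes the Laplace transform by $O(\theta)$. Letting $\theta\to0$ and then $m\to\infty$ gives

$$
1-\mathbb E_0e^{-\theta D}\sim H(v')\,\theta^{\beta/2}.
$$

For $0<\kappa<1$, the Tauberian theorem [5, Corollary 8.1.7] says that $1-\mathbb Ee^{-\theta D}\sim K\theta^\kappa$ is equivalent to $\mathbb P(D>k)\sim Kk^{-\kappa}/\Gamma(1-\kappa)$. The theorem follows, with

$$
K_1=H(v),\qquad K_2=\frac{H(v')}{\Gamma(1-2^{-\rho})}. \tag{4.6}
$$

∎

**Proof of Theorem 3.4.** Let $\mathcal K_j$ be generated by the whole trajectories of agents $0,\dots,j$. We use the following observation twice.

> (F) If $j\ge1$ and $U_{1,j},\dots,U_{n_0,j}\le(1-\alpha)z$, then agent $j$ dissents at times $1,\dots,n_0$, and $Z_{n,j}\ge z$ for $n\le n_0$. This event is independent of $\mathcal K_{j-1}$, and its probability is positive and does not depend on $j$.

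*Part (c).* For each $j\ge1$, use the variables $U_{n,j}$ to run a single follower with initial inclination $z$ and zero input. These processes are independent and identically distributed. By Theorem 3.1(b), each dissents forever with positive probability, so one of them does. By monotonicity, the corresponding agent of the cascade dissents forever. By Theorem 3.2(a), so do all deeper agents.

*Part (a), upper bound.* The function $\psi$ is concave, is positive at $1/(c\alpha)$, and tends to $-\infty$. So $s_*$ is well defined.

For $x\in(0,1)$, let $F_n=\sum_{j\ge1}x^j\,\mathbb E_0[Z_{n,j}\mid\mathcal K_0]$. Then

$$
F_{n+1}=\big(1-\alpha(1-x)r_n\big)F_n+\alpha xr_nZ_{n,0}.
$$

Since $Z_{n,0}=O(n^{-c})$, there is a finite $\mathcal K_0$-measurable $C_0$ with

$$
\mathbb E_0[Z_{n,j}\mid\mathcal K_0]\le C_0\,x^{-j}n^{-c\alpha(1-x)}\qquad(n,j\ge1). \tag{4.7}
$$

This bound holds for every $\alpha\in(0,1)$.

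Given $s>s_*$, take $x=1/(c\alpha s)$. From $\psi(s)<0$ we get $c\alpha(1-x)>1$. Summing the expected numbers of dissents after time $e^{sj}$ gives $\mathbb P_0(T_j>e^{sj}\mid\mathcal K_0)\le CC_0e^{j\psi(s)}$. By Borel–Cantelli, $\limsup j^{-1}\log T_j\le s_*$.

*Part (a), lower bound.* Fix $s\in(1/(c\alpha),s_*)$. For an integer $k$, put

$$
b=\lceil e^{sk}\rceil,\qquad \mu=b^{1-c\alpha}\frac{(c\alpha\log b)^k}{k!}.
$$

By Stirling's formula, $k^{-1}\log\mu\to\psi(s)>0$. Fix $k$ with $\mu>4$.

For $j\ge1$ and $1\le K\le n$, define the *trial* $(n,j,K)$ as follows. Run an auxiliary process $Z'$ on agents $j,\dots,j+k$ from time $n$ to time $bn$, with the same uniform variables and no input to agent $j$. Start from $Z'_{n,j}=K/n$, with all other coordinates zero. The trial *succeeds* if $bnZ'_{bn,j+k}\ge2K$.

The mean of $Z'_{bn,j+k}$ is $K/n$ times the probability that independent Bernoulli$(\alpha r_i)$ variables, $n\le i<bn$, sum to $k$. By the Poisson limit theorem, $K^{-1}\mathbb E[bnZ'_{bn,j+k}]\to\mu$ as $n\to\infty$. This ratio does not depend on $K$ or $j$. Moreover,

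$$
Z'_{bn}-\mathbb EZ'_{bn}=\sum_{i=n}^{bn-1}r_i\Phi_i\,\Delta M'_{i+1},
$$

where the matrices $\Phi_i$ are deterministic with entries in $[0,1]$. Every mean success probability is at most $K/n$. So $\operatorname{Var}(bnZ'_{bn,j+k})\le CK$, and for large $n$ the trial fails with probability at most $C/K$.

Suppose $nZ_{n,j}\ge K$ and the trial succeeds. By monotonicity, $bnZ_{bn,j+k}\ge2K$. Also, each of the agents $j+1,\dots,j+k$ dissents after time $n$, because otherwise $Z'_{bn,j+k}=0$.

Take $n_0$ large, and let $J$ be the first agent for which the event in (F) holds. Then $J$ is finite and independent of the followers' uniform variables after time $n_0$. With probability at least $1-2C/(zn_0)$, all the trials $(b^in_0,\,J+ik,\,2^izn_0)$, $i\ge0$, succeed. In that case $T_j>b^in_0$ for $J+ik<j\le J+(i+1)k$, so $\liminf j^{-1}\log T_j\ge s$. Now let $n_0\to\infty$ and $s\uparrow s_*$.

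*Part (b).* Constants in this part do not depend on $j$. Put $\pi_n=\pi_n(1-\alpha)\asymp1/(n+1)$ and $\kappa_n=r_n/\pi_{n+1}\asymp1$. By Theorem 3.1, each $T_j$ is finite. Hence $Z_{n,j}=O(n^{-c})$ and $\Sigma_j:=\sum_nZ_{n,j}<\infty$.

For $j\ge1$, let $\mathbb P^j=\mathbb P_0(\cdot\mid\mathcal K_{j-1})$. By (4.1),

$$
V_n=\frac{Z_{n,j}}{\pi_n}+\alpha\sum_{i\ge n}\kappa_iZ_{i,j-1}
$$

is a nonnegative $\mathbb P^j$-martingale with bounded increments, and $V_n\to0$. Its initial value $m_j:=V_0\ge z$ is $\mathcal K_{j-1}$-measurable. Its total predictable variation is

$$
Q_j=\sum_n\kappa_n^2\,p_{n,j}(1-p_{n,j}).
$$

A dissent at time $i+1$ contributes $r_i\sum_{n>i}\pi_n(0)/\pi_{i+1}(0)\asymp1$ to $\Sigma_j$. Therefore

$$
m_{j+1}\asymp1+\Sigma_j\asymp1+D_j,\qquad Q_j\le C(m_{j+1}+m_j). \tag{4.8}
$$

For $x,y>0$,

$$
\mathbb P^j\big(\sup_nV_n\ge x\big)\le\frac{m_j}x,\qquad \mathbb P^j(Q_j\le y)\le\frac y{m_j^2},\qquad \mathbb P^j(Q_j>y)\le\frac{m_j}x+\frac{m_j(x+C)}y. \tag{4.9}
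$$

The first bound is the maximal inequality. For the second, stop $V$ just before its predictable variation exceeds $y$. The stopped martingale has variance at most $y$, and it tends to $0$ on $\{Q_j\le y\}$. For the third, stop $V$ when it first reaches $[x,\infty)$. The expected variation up to that time is at most $m_j(x+C)$, and Markov's inequality applies.

*Step 1: a lower bound on $m_j$.* Put $\Lambda_j=\log m_j$. On $\{m_j\ge3\}$, (4.8) and (4.9) give

$$
\mathbb P^j(\Lambda_{j+1}<2\Lambda_j-\log\Lambda_j)\le C/\Lambda_j .
$$

Let $\Lambda$ be a large constant, and suppose $\Lambda_j\ge\Lambda$. As long as the inequalities $\Lambda_{i+1}\ge2\Lambda_i-\log\Lambda_i$ hold for $i=j,j+1,\dots$, the sequence grows by a factor of at least $3/2$ at each step. So $\sum_i\log\Lambda_i/(2\Lambda_i)\le1/2$, and hence $\Lambda_{j+h}\ge2^{h-1}\Lambda$. The $\mathbb P^j$-probability that one of these inequalities fails is thus at most $\sum_{h\ge0}C2^{1-h}/\Lambda\le1/2$.

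By (F) and (4.8), $\mathbb P^j(\Lambda_{j+1}\ge\Lambda)\ge\epsilon(\Lambda)>0$. Consequently, for all $j\ge1$,

$$
\mathbb P^j\Big(\liminf_i2^{-i}\Lambda_i\ge2^{-j-2}\Lambda\Big)\ge\epsilon(\Lambda)/2 .
$$

By Lévy's law, the lower limit is positive almost surely. Taking $j=1$ and $\Lambda$ arbitrarily large shows that it is unbounded.

*Step 2: convergence.* By (4.9) and Borel–Cantelli, almost surely for all large $j$ we have $\sup_nV_n\le j^2m_j$ and $Q_j\le j^4m_j^2$. In particular,

$$
Z_{n,j}\le\min\Big(1,\frac{Cj^2m_j}{n+1}\Big)\quad\text{for all }n. \tag{4.10}
$$

Thus $\sum_np_{n,j}^2\le\sum_nZ_{n,j}^2+\Sigma_{j-1}\le Cj^2m_j$, and

$$
(1-\alpha)\Sigma_j\le\sum_np_{n,j}\le CQ_j+\sum_np_{n,j}^2\le Cj^4m_j^2 .
$$

So $\Lambda_{j+1}\le2\Lambda_j+C\log j$ for large $j$. The sequence $2^{-j}\Lambda_j$ is bounded below and decreases up to summable errors. It therefore has a finite limit, which we call $\xi/2$. By Step 1, $\xi$ is positive and unbounded. By (4.8), $2^{-j}\log D_j\to\xi$.

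*Step 3: a lower bound on $T_j$.* Use (4.10) up to time $T_j$ and (2.2) afterwards. This gives $\Sigma_j\le Cj^2m_j\log(3+T_j)$. Hence

$$
\liminf_j2^{-j}\log\log T_j\ge\xi-\xi/2=\xi/2 .
$$

*Step 4: an upper bound on $T_j$.* Apply Lemma 4.3 under $\mathbb P^j$ to agent $j$, with $A=1-\alpha$, $\theta=0$ and $u(0)=u^0$. By Lemma A.2(a) for a single follower, $u(t)\le C/(1+t)$. We also have

$$
Y_n\le CV_n,\qquad \iota_n\le C\Big(\frac{1+T_{j-1}}n\Big)^c,\qquad \mathbb E^jV_n^2\le C(1+m_j)^2\log(n+2).
$$

The last bound follows from $\mathbb E^jZ_{i,j}\le\pi_im_j$ and $\sum_i\iota_i\le Cm_j$.

Sum the errors from time $n$ to time $L=\lceil ne^t\rceil$. For any $\mathcal K_{j-1}$-measurable $n\ge1$ and $t>0$, we get

$$
\mathbb P^j(T_j>L)\le\frac{Cm_j}t+\frac{C(1+m_j)^2}{\sqrt n}+\frac{C(1+T_{j-1})^c}{n^{c-1}} .
$$

Choose

$$
t=j^2m_j,\qquad n=\big\lceil\big(j(1+m_j)(1+T_{j-1})\big)^R\big\rceil,\qquad R=\max\Big(4,\frac{c+2}{c-1}\Big).
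$$

The probability is then at most $C/j^2$. By Borel–Cantelli, almost surely for large $j$,

$$
\log(1+T_j)\le R\log(1+T_{j-1})+Cj^2m_j .
$$

Iterating gives $\log(1+T_j)=O\big(R^jj^3\max_{i\le j}m_i\big)$. Hence $\limsup_j2^{-j}\log\log T_j\le\xi/2$. ∎

## 5. Statistical Inference

Put $\widehat Z_n=Z_n-\widetilde Z_n\mathbf 1$. This vector lies in the hyperplane $\mathcal H=\{x:q_1\cdot x^{(1)}=0\}$. For $\gamma=1$ and $\tau<1-1/(2c)$, the paper [14, Section 5.1] tests a proposed network with a statistic of the form

$$
\mathcal T_n=\frac{n\,\widehat Z_n^\top Q\widehat Z_n}{\widetilde Z_n(1-\widetilde Z_n)},
$$

where $Q$ is the pseudo-inverse of the deterministic factor in the limiting covariance. The chi-squared calibration requires $0<Z_\infty<1$. Our results describe the statistic under polarization, when the null hypothesis is true.

**Corollary 5.1.** Let $\gamma=1$ and $\widetilde Z_0>0$, and let $Q$ be positive definite on $\mathcal H$. Then, $\mathbb P_0$-almost surely, $\mathcal T_n\to0$ on $\{T<\infty\}$ and $\mathcal T_n\to\infty$ on $\{T=\infty\}$.

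*Proof.* The leaders dissent finitely often, so $n^c\widetilde Z_n$ has a positive finite limit. If $T<\infty$, then $|\widehat Z_n|=O(n^{-c})$ and $\mathcal T_n=O(n^{1-c})$. If $T=\infty$, Theorem 3.2 gives $n|\widehat Z_n|\to\infty$, so $\mathcal T_n/n^{c-1}\to\infty$. ∎

Thus, if $\sigma>1-1/c$, there is an event of positive probability on which the true network is eventually rejected at every significance level. This can happen inside the Gaussian regime, for example in the cascade with $1/2<c\alpha<1$.

## Appendix A. Technical Results

**Lemma A.1.** Let $\gamma=1$, and let $A,q,\ell,a$ be as in the proof of Theorem 3.2. Suppose that

$$
z_{n+1}=z_n-r_n(I-A^\top)z_n+r_nf_n,
$$

and let $k\ge1$.

(a) If $n^b(\log n)^{1-k}f_n\to f$ with $b=c(1-\lambda)<a$, then $n^b(\log n)^{1-k}z_n\to(\lambda I-A^\top)^{-1}f$.

(b) If $n^a(\log n)^{1-k}f_n\to f$, then $n^a(\log n)^{-k}z_n\to(c/k)(q\cdot f)\ell$.

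(c) If $f_n=O(n^{-b})$ with $b>a$, then $n^az_n$ converges to a multiple of $\ell$.

*Proof.* In (a), the sequence $y_n=n^b(\log n)^{1-k}z_n$ satisfies

$$
y_{n+1}=y_n-\frac cn\big[(\lambda I-A^\top+o(1))y_n-f+o(1)\big].
$$

The eigenvalues of $\lambda I-A^\top$ have positive real parts. So in a suitable Euclidean norm, $\|I-h(\lambda I-A^\top)\|\le1-\delta h$ for small $h>0$. The distance $e_n$ from $y_n$ to the claimed limit then obeys $e_{n+1}\le(1-\delta/n)e_n+o(1/n)$, and tends to zero.

For (b) and (c), decompose $z_n$ along the $A^\top$-invariant subspaces $\mathbb R\ell$ and $q^\perp$. On $q^\perp$, all eigenvalues of $A^\top$ have real part below $\sigma_g$. The preceding argument therefore applies there with $\lambda=\sigma_g$. It shows that this component is $O(n^{-a}(\log n)^{k-1})$ in (b), and $o(n^{-a})$ in (c). The other component is $(q\cdot z_n)\ell$, where

$$
\frac{q\cdot z_n}{\pi_n(\sigma_g)}=q\cdot z_0+\sum_{i<n}\frac{r_i\,q\cdot f_i}{\pi_{i+1}(\sigma_g)} .
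$$

Both claims now follow from (2.1). ∎

The next lemma is the counterpart, for (4.2), of the generating function asymptotics in [7, 15].

**Lemma A.2.** Let $A=B$ in (4.2), with $\sigma=1-1/c$, and put $\beta=2^{1-\rho}$.

(a) For $\theta=0$, the solution with $u(0)=u^0$ is nonnegative and bounded, and $t^\beta u(t)\to v$ as $t\to\infty$.

(b) For $\theta\in(0,1]$, there is a constant solution $u_\theta\ge0$, and $\theta^{-\beta/2}u_\theta\to v'$ as $\theta\to0$.

Here $v$ and $v'$ are nonzero nonnegative eigenvectors of $B$ for the eigenvalue $\sigma$.

*Proof.* Call $g$ *critical* if $\sigma_g=\sigma$. Let $d_g$ be the largest $d$ for which there is a chain $g\preceq h_1\prec\dots\prec h_d$ with every $h_i$ critical. Rothblum's index theorem [9] states that the largest Jordan block of a nonnegative matrix at its spectral radius has order equal to the greatest length of a chain of classes with that radius. Hence $\rho=\max_gd_g$.

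We use backward induction on $g$. Let $d'$ be the maximum of $d_h$ over the $h>g$ with $W_{gh}\ne0$, and let $d'=0$ if there are none. Then $d_g=d'+1$ if $g$ is critical, and $d_g=d'$ otherwise. Write $\chi(u)=u-\phi(u)$. Each coordinate of $\chi(u)$ is comparable to $u_j^2$ on bounded subsets of the nonnegative orthant.

(a) The box $0\le u\le u^0$ is invariant. With $A_g=W_{gg}$, the block $y=u^{(g)}$ solves

$$
\dot y=c(A_g-\sigma I)y-cA_g\chi(y)+f,\qquad f=c\sum_{h>g}W_{gh}\,\phi(u^{(h)}). \tag{A.1}
$$

We claim that $y$ decays exponentially if $d_g=0$. If $d_g\ge1$, we claim that $t^{\beta_g}y$ has a strictly positive limit, where $\beta_g=2^{1-d_g}$. By induction, $f$ decays exponentially if $d'=0$. Otherwise $t^{2^{1-d'}}f$ tends to a nonzero vector $f_*\ge0$.

Suppose $g$ is not critical. The matrices $e^{tc(A_g-\sigma I)}$ are nonnegative and decay exponentially, and $\chi\ge0$. Variation of constants shows that $y$ decays exponentially if $d'=0$, and that $y=O(t^{-\beta_g})$ otherwise. In the latter case $\chi(y)=o(|f|)$, so

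$$
t^{\beta_g}y\to c^{-1}(\sigma I-A_g)^{-1}f_*>0 .
$$

Suppose $g$ is critical, and let $q,\ell$ be the right and left Perron vectors of $A_g$, with $\ell\cdot q=1$. Then $x=\ell\cdot y$ is positive and solves

$$
\dot x=-b(t)x^2+\ell\cdot f,\qquad b(t)=c\sigma\,\ell\cdot\chi(y)/x^2\asymp1 .
$$

Let $b_-$ and $b_+$ be the lower and upper limits of $b(t)$.

- If $d'=0$, then $(1/x)'=b(t)-\ell\cdot f/x^2\le C$. So $1/x=O(t)$ and $\ell\cdot f/x^2\to0$. The limit points of $tx$ therefore lie in $[1/b_+,1/b_-]$.
- If $d'\ge1$, then $\beta_g\le1/2$, and $\bar x=t^{\beta_g}x$ satisfies
$$
\bar x'=t^{-\beta_g}\big(\ell\cdot f_*-b(t)\bar x^2+o(1+\bar x)\big).
$$
Since $t^{-\beta_g}$ is not integrable at infinity, the limit points of $\bar x^2$ lie in $[\ell\cdot f_*/b_+,\,\ell\cdot f_*/b_-]$.

In both cases $x\asymp t^{-\beta_g}$. The vector $y-xq\in\ell^\perp$ solves an exponentially stable linear equation with forcing $O(t^{-2\beta_g})$. Hence $y/x\to q$, and

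$$
b(t)\to b_g:=\frac{c\sigma}2\sum_j\ell_jq_j^2 .
$$

So $t^{\beta_g}y$ tends to $q/b_g$ if $d'=0$, and to $q\sqrt{\ell\cdot f_*/b_g}$ otherwise. This proves the claim.

It follows that $t^\beta u(t)\to v\ne0$. Since $t^\beta\dot u(t)\to c(B-\sigma I)v$ and $t^\beta(u(t+1)-u(t))\to0$, we have $Bv=\sigma v$.

(b) Iterating the increasing map $u\mapsto\sigma^{-1}B\phi(u+\theta\mathbf 1)$ from $0$ gives a fixed point $u_\theta\le u^0$. The block $y=u_\theta^{(g)}+\theta\mathbf 1$ satisfies (A.1) with $\dot y=0$ and

$$
f=c\sum_{h>g}W_{gh}\,\phi(u_\theta^{(h)}+\theta\mathbf 1)+c\sigma\theta\mathbf 1 .
$$

We claim that $\theta^{-2^{-d_g}}y$ has a strictly positive limit for every $g\ge2$. By induction, $\theta^{-2^{-d'}}f$ has a nonzero nonnegative limit.

If $g$ is not critical, then $y=c^{-1}(\sigma I-A_g)^{-1}(f-cA_g\chi(y))$. This gives first $y=O(|f|)$, and then $y=c^{-1}(\sigma I-A_g)^{-1}f+O(|f|^2)$.

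If $g$ is critical, then $c\sigma\,\ell\cdot\chi(y)=\ell\cdot f$, so $x=\ell\cdot y\asymp|f|^{1/2}$. Inverting $A_g-\sigma I$ on $\ell^\perp$ gives $y-xq=O(|f|)$. Hence $y\sim q\sqrt{\ell\cdot f/b_g}$ in each coordinate.

This proves the claim, and so $\theta^{-\beta/2}u_\theta\to v'\ne0$. Dividing the fixed point equation by $\theta^{\beta/2}$ and letting $\theta\to0$ gives $Bv'=\sigma v'$. ∎
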